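# How Many Topological Logics of Knowledge, Knowability, and Belief?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bjorndahl and Özgün recast Stalnaker's postulates for belief in a language that separates knowledge from knowability. They obtain five logics by interpreting belief as truth at all, or almost all, points of a suitable range. We determine how far this method can be taken. Allow any number of ranges, and any truth condition for belief that validates their four basic postulates and is invariant under open continuous surjections between arbitrary spaces. We prove that exactly seventeen logics result, eight of them with consistent belief. We then weaken invariance to the requirement that the agent's beliefs can be carried over, in some way, to every refinement of her space. We classify the resulting logics by finite labelled forests. There are countably infinitely many, each has the finite model property and is PSPACE-complete, and not all are finitely axiomatizable. By contrast, continuum many logics, some undecidable, lie between two of the original five.

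## 1 Introduction

Postulates relating knowledge to belief can leave surprisingly little room for interpretation. Stalnaker's postulates leave none: they imply that belief is the epistemic possibility of knowledge [15]. Bjorndahl and Özgün [6] recover some freedom by distinguishing what is *known* from what is *knowable*. Their four basic postulates do not determine belief. Two further principles, weak factivity and confident belief, do determine it, and yield the dense-interior semantics of Baltag et al. [2]. To interpret the weaker systems, they equip a topological space with a *doxastic range* and let belief quantify over all, or almost all, of its points.

This method invites extension. One might use several ranges, impose other conditions on them, or combine the two quantifiers in more elaborate ways. In particular, one might hope to find a whole scale of principles between confident belief and its absence.

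We show that very little more can be obtained. The semantics of [6] are *invariant*: if the worlds of a model are subdivided by an open continuous surjection, and the ranges are subdivided with them, the agent's attitudes to the old propositions do not change. Every truth condition written with the knowledge and knowability modalities has this property, however many ranges it mentions. Our first result is that the invariant semantics validating the four postulates yield **exactly seventeen logics** (Theorem 5).

Invariance requires a rule telling the agent what to believe after a subdivision. We also study the weaker requirement that *some* admissible way of keeping her old beliefs be available. This allows infinitely many logics, which we classify (Theorem 10). All are PSPACE-complete (Theorem 14). Even here, an agent who believes any law of knowability beyond $\mathsf{S4}$ must satisfy confident belief in full (Proposition 16).

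The closest earlier work concerns the definability of one modality by others. Halpern, Samet, and Segev [10] study this question for knowledge and belief. Van Benthem [3] describes the formulas of basic modal logic that distribute over disjunction. Dvorkin [8] shows that exactly five parameter-free formulas, up to equivalence, define normal modalities in $\mathsf{S4}$. He treats parameters for $\mathsf K$, $\mathsf{GL}$, and $\mathsf{S5}$, and defers the case of $\mathsf{S4}$ with parameters. Doxastic ranges are parameters over $\mathsf{S4}$ with a global modality. We classify the logics of belief they produce without describing the defining formulas, and indeed without assuming that belief is defined by a formula.

The paper proceeds as follows. Section 2 reviews the systems of [6] and introduces our two requirements. Section 3 classifies the invariant logics. Section 4 treats the weaker requirement and shows what happens when it too is dropped. Section 5 concludes.

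## 2 Belief, Ranges, and Refinement

We work in the propositional language with modalities $K$ (knowledge), $\Box$ (knowability), and $B$ (belief). The duals of $K$ and $\Box$ are $\hat K$ and $\Diamond$.

### 2.1 Bjorndahl and Özgün's systems

Let $\mathsf{EL}_{K,\Box}=\mathsf{S5}_K+\mathsf{S4}_\Box+(K\varphi\to\Box\varphi)$. Adding the first four schemes of Table 1 gives the basic system $\mathsf{EL}$, and $\mathsf{SEL}=\mathsf{EL}+(\mathrm{wF})+(\mathrm{CB})$. By a **logic** we mean an extension of $\mathsf{EL}$ closed under modus ponens, substitution, and necessitation.

| Name | Scheme | Reading |
|---|---|---|
| (K$_B$) | $B(\varphi\to\psi)\to(B\varphi\to B\psi)$ | Distribution |
| (sPI) | $B\varphi\to KB\varphi$ | Strong positive introspection |
| (KB) | $K\varphi\to B\varphi$ | Knowledge implies belief |
| (RB) | $B\varphi\to B\Box\varphi$ | Responsible belief |
| (D$_B$) | $\neg B\bot$ | Consistency |
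| (wF) | $B\varphi\to\Diamond\varphi$ | Weak factivity |
| (CB) | $B(\Box\varphi\lor\Box\neg\Box\varphi)$ | Confident belief |

*Table 1: Axiom schemes for belief*

In [6], formulas are evaluated within an open epistemic range that no modality changes. We may therefore take this range to be the whole space.

A **frame** is a pair $(X,F)$, where $X$ is a nonempty topological space and $F$ is a filter on $X$, possibly improper, such that $A\in F$ implies $\mathit{int}\,A\in F$. Given a valuation, $\Box$ is interpreted as interior, $K\varphi$ holds iff $[\![\varphi]\!]=X$, and $B\varphi$ holds iff $[\![\varphi]\!]\in F$. The four basic postulates say precisely that the believed propositions form such a filter, the same at every world. The **logic of** a class of frames is the set of formulas valid in all its members.

The three semantics of [6] use the following filters, where $V$ is an open doxastic range:

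$$
\begin{array}{lll}
\text{strong:} & A\in F & \text{iff }\ \mathit{cl}\,\mathit{int}\,A=X,\\
\text{epistemic-doxastic:} & A\in F & \text{iff }\ V\subseteq A,\\
\text{almost-all:} & A\in F & \text{iff }\ V\subseteq \mathit{cl}\,\mathit{int}\,A.
\end{array}
$$

**Theorem 1** ([5]; [6, Proposition 4 and Theorems 5, 8–10]). *Over all spaces, $\mathsf{EL}_{K,\Box}$ axiomatizes the $B$-free validities. The logic of the strong semantics is $\mathsf{SEL}=\mathsf{EL}+(B\varphi\leftrightarrow K\Diamond\Box\varphi)$. The logic of the epistemic-doxastic semantics is $\mathsf{EL}$; it becomes $\mathsf{EL}+(\mathrm D_B)$ for nonempty $V$ and $\mathsf{EL}+(\mathrm{wF})$ for dense $V$. The logic of the almost-all semantics is $\mathsf{EL}+(\mathrm{CB})$.*

We regard a finite space $Y$ as a preorder whose upsets are the open sets. We write $y\sim z$ if $y\le z\le y$, and call the $\sim$-classes *clusters*. We write $y<z$ if $y\le z$ and $y\not\sim z$. The set $\max Y$ of maximal points is the least dense open set. The filter of a finite frame is generated by an open set $W$, and we denote the frame by $(Y,W)$. In any space, $\mathit{reg}\,U$ abbreviates $\mathit{int}\,\mathit{cl}\,U$.

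### 2.2 Invariance and refinability

A **refinement** is an open continuous surjection $f:X'\to X$. Since $f^{-1}$ commutes with interior, a refinement draws new distinctions without affecting the knowability of old propositions.

For a frame $(X',F')$, put $f_*F'=\{A:f^{-1}A\in F'\}$. If $F=f_*F'$, we call $F'$ a **lift** of $F$, and $(X,F)$ an **image** of $(X',F')$. Pulling a valuation back along $f$ then preserves truth, so validity passes to images. The image of a finite frame $(X',U')$ is $(X,f(U'))$.

**Definition 2.** An **invariant semantics** consists of a nonempty class of *admissible* structures $(X,\vec V)$, where $\vec V$ is an indexed family of subsets of $X$, together with a frame $(X,F(X,\vec V))$ for each of them. For every admissible $(X,\vec V)$ and every refinement $f:X'\to X$, we require that $(X',f^{-1}\vec V)$ be admissible and that
$$f_*F(X',f^{-1}\vec V)=F(X,\vec V).$$
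The logic of the semantics is the logic of its frames.

All the semantics in Theorem 1 are invariant. More generally, let $\delta(p,\vec q)$ be a $B$-free formula such that reading $B\varphi$ as $\delta(\varphi,\vec q)$ validates $\mathsf{EL}$, where the reserved letters $\vec q$ name the ranges. Then $\delta$ defines an invariant semantics. This remains true if $\delta$ contains infinite conjunctions or monotone fixed points, since $f^{-1}$ commutes with these too.

**Definition 3.** A nonempty class $\mathcal C$ of frames is **refinable** if, for every $(X,F)\in\mathcal C$ and every refinement $X'\to X$, some lift $F'$ of $F$ has $(X',F')\in\mathcal C$. It is **saturated** if it also contains all images of its members. A logic is **refinable** if it is the logic of a refinable class.

The frames of an invariant semantics clearly form a refinable class. They have one further closure property. The $n$-fold **duplicate** of $(X,F)$ is the disjoint sum of $n\ge1$ copies of $X$, in which a set is believed iff its trace on every copy belongs to $F$.

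**Lemma 4.** *The images of the members of a refinable class form a saturated class with the same logic. If the original class consists of the frames of an invariant semantics, this saturated class is closed under duplicates.*

*Proof.* Let $(Y,G)$ be the image under $g$ of a member $(X,F)$, and let $f:Y'\to Y$ be a refinement. Consider the subspace $Z=\{(x,y'):g(x)=f(y')\}$ of $X\times Y'$. Both projections are refinements: for instance, the first sends $(O\times O')\cap Z$ to the open set $O\cap g^{-1}f(O')$. Lift $F$ to $Z$ within the class and take its image on $Y'$. The result is a lift of $G$.

For the second claim, let $f$ project $n$ copies of $X$ onto $X$, and let $F'=F(X\times\{1,\dots,n\},f^{-1}\vec V)$. A permutation of the copies is a refinement fixing the ranges, so it preserves $F'$. If $A$ has traces $A_1,\dots,A_n$, the intersection of all its permuted versions is $f^{-1}(\bigcap_iA_i)$. Hence $A\in F'$ iff $\bigcap_iA_i\in F(X,\vec V)$, so $F'$ is the duplicate filter. Finally, a duplicate of an image is an image of a duplicate. ∎

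## 3 The Invariant Logics

Table 2 lists six logics $L_i=\mathsf{EL}+\alpha_i$. The third column describes the class $\mathcal K_i$ of finite frames validating $\alpha_i$. In the fourth, $\nu$ abbreviates $\Box q\lor K\neg\Box q$.

| $i$ | Axiom $\alpha_i$ | Frames $(Y,W)\in\mathcal K_i$ | Definition $\delta_i$ of $Bp$ |
|---|---|---|---|
| $\bot$ | $B\bot$ | $W=\emptyset$ | $\top$ |
| $\mathsf k$ | $Bp\to Kp$ | $W=Y$ | $Kp$ |
| $\mathsf s$ | $Bp\leftrightarrow K\Diamond\Box p$ | $W=\max Y$ | $K\Diamond\Box p$ |
| $\mathsf w$ | $Bp\to\Diamond p$ | $W\supseteq\max Y$ | $K((\Box q\lor\Box\neg\Box q)\to p)$ |
| $\mathsf c$ | $\neg B\bot\land B(\Box p\lor\Box\neg\Box p)$ | $\emptyset\ne W\subseteq\max Y$ | $K(\nu\to\Diamond\Box p)$ |
| $\mathsf d$ | $\neg B\bot$ | $W\neq\emptyset$ | $K(\nu\to p)$ |

*Table 2: Six kinds of belief*

As $q$ varies, $\nu$ ranges over the nonempty open sets and $\Box q\lor\Box\neg\Box q$ over the dense open sets. So by Theorem 1, the logic of $\delta_i$ is $L_i$. For $\bot$ and $\mathsf k$, simply eliminate $B$. For $\mathsf c$, note that the almost-all semantics makes $\neg B\bot$ true exactly when $V\ne\emptyset$.

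Order the indices by
$$\mathsf k\prec\mathsf w\prec\mathsf d,\qquad \mathsf s\prec\mathsf w,\qquad \mathsf s\prec\mathsf c\prec\mathsf d,$$
with $\bot$ incomparable to the rest. Then $i\preceq j$ implies $\mathcal K_i\subseteq\mathcal K_j$. The nonempty downsets omitting $\bot$ are
$$\mathsf k,\quad \mathsf s,\quad \mathsf{ks},\quad \mathsf{sc},\quad \mathsf{ksc},\quad \mathsf{ksw},\quad \mathsf{kswc},\quad \mathsf{kswcd}.$$
Adding $\bot$ to each of these, and counting $\{\bot\}$ itself, gives seventeen nonempty downsets $J$. Put $L_J=\bigcap_{i\in J}L_i$.

**Theorem 5.** *The logics of invariant semantics are exactly the seventeen distinct logics $L_J$. Each is obtained over all spaces by defining belief with a single finite $B$-free formula with parameters. Moreover,*
$$L_J=\mathsf{EL}+\bigvee_{i\in J}K\alpha_i,$$
*where the $\alpha_i$ are written in distinct letters.*

Thus exactly one invariant logic lies strictly between $\mathsf{EL}+(\mathrm{wF})$ and $\mathsf{SEL}$. It is $L_{\mathsf k}\cap L_{\mathsf s}$, which describes a weakly factive agent who either is confident or believes only what she knows.

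### 3.1 Technical results

Our main tool produces new finite members of a saturated class. The difficulty is that we cannot choose the lifts. We therefore refine twice. The first refinement makes so many copies of certain open sets that, whatever the lift, some copies are not needed to witness what the agent fails to believe. The second uses these spare copies to build an open map.

**Lemma 6.** *Let $\mathcal C$ be saturated, $(X,F)\in\mathcal C$, and $U\in F$ open. Let $(Y,W)$ be a finite frame and $h:X\to Y$ continuous. Suppose that:*

- *(a) $h(U)\subseteq W$ and $h(\mathit{reg}\,U)\subseteq \mathit{reg}\,W$;*
- *(b) if $U=X$ then $W=Y$, and if $U$ is dense then so is $W$;*
- *(c) $h^{-1}O\notin F$ for every open $O\subsetneq W$;*
- *(d) there are open $O_1,O_2\subseteq X$ such that, whenever $x\in\mathit{reg}\,U$ and $h(x)<y$, we have $x\in \mathit{cl}(O_1)\setminus O_1$, and if $y\notin W$ also $x\in\mathit{cl}(O_2\setminus U)\setminus O_2$.*

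*Then $(Y,W)\in\mathcal C$.*

*Proof.* Call a set *positive* for a filter if it meets every member. Preimages of positive sets are positive for every lift, and a finite partition of a positive set has a positive part.

Let $c_1,\dots,c_k$ be the minimal clusters of $W$. Each $N_i=U\cap h^{-1}c_i$ is positive, since otherwise $h^{-1}(W\setminus c_i)\in F$, contrary to (c).

*The first refinement.* Put $O_0=X$. Let $X'$ consist of the pairs $(x,\sigma)$, where $x\in X$ and $\sigma$ is a function from $\{l\le2:x\in O_l\}$ to $\{0,\dots,k\}$. As a base take the sets
$$[O,\tau]=\{(x,\sigma):x\in O,\ \sigma\supseteq\tau\},$$
with $O$ open and $\tau$ a partial function from $\{0,1,2\}$ to $\{0,\dots,k\}$. The projection $f:X'\to X$ sends $[O,\tau]$ onto $O\cap\bigcap_{l\in\operatorname{dom}\tau}O_l$, so it is a refinement. Choose a lift $(X',F')\in\mathcal C$.

For each $i$ there is a $\sigma_i$ such that $N_i'=\{(x,\sigma)\in X':x\in N_i,\ \sigma=\sigma_i\}$ is positive. For each $l\le 2$, choose $j_l\le k$ different from all those values $\sigma_i(l)$ that are defined. The open set
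$$S=f^{-1}(X\setminus\mathit{cl}\,U)\ \cup\ \{(x,\sigma):\sigma(l)=j_l\text{ for some }l\}$$
misses every $N_i'$. Since $O_0=X$, we have $f(S)=X$. Moreover:

$(*)$ If $A\subseteq O_l$ and $x\in\mathit{cl}(A)\setminus O_l$, then every neighbourhood of $(x,\sigma)$ meets $S\cap f^{-1}A$.

Indeed, a basic neighbourhood $[O,\tau]$ of this point leaves coordinate $l$ unconstrained, and its projection meets $A$.

*The second refinement.* Write $xRy$ if the following three implications hold:
$$x\in U\Rightarrow y\in W,\qquad x\in\mathit{reg}\,U\Rightarrow y\in\mathit{reg}\,W,\qquad x\in\mathit{cl}\,U\Rightarrow y\in\mathit{cl}\,W.$$
By (a) and continuity, $y\sim h(x)$ implies $xRy$. We also have $xRy$ if $y\in W$, if $x\notin\mathit{cl}\,U$, or if $x\notin U$ and $y\in\mathit{reg}\,W$. Define a subspace of $X'\times Y$ by
$$Z=\{(x,\sigma,y):\ y\sim h(x),\ \text{ or }\ (x,\sigma)\in S\text{ and }xRy\}.$$
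We claim that the projections $p:Z\to X'$ and $g:Z\to Y$ are refinements. Both are continuous, and $p$ is surjective. Since $f(S)=X$, surjectivity of $g$ follows once some $x$ is $R$-related to every $y$. By (b), we may take $x\notin\mathit{cl}\,U$ if possible, otherwise $x\notin U$ if possible, and otherwise any $x$.

For openness, fix $(x,\sigma,y)\in Z$ and a basic neighbourhood $H=(G\times{\uparrow}y)\cap Z$ of it.

First, $p(H)$ is a neighbourhood of $(x,\sigma)$. If $y\sim h(x)$, it contains $G\cap f^{-1}h^{-1}({\uparrow}y)$. Otherwise $(x,\sigma)\in S$, and there are two cases. If $x\in\mathit{cl}\,U$, then some point above $y$ lies in $W$, so $p(H)\supseteq G\cap S$. If $x\notin\mathit{cl}\,U$, then $p(H)\supseteq G\cap f^{-1}(X\setminus\mathit{cl}\,U)$.

Second, $g(H)$ contains every $y'\ge y$. If $x\notin\mathit{reg}\,U$, then $f(G)$ meets $X\setminus\mathit{cl}\,U$, and any point of $G$ over that set can be paired with $y'$. Suppose instead that $x\in\mathit{reg}\,U$. Then $xRy'$, since $W$ and $\mathit{reg}\,W$ are upsets. So $(x,\sigma,y')\in H$ unless $(x,\sigma)\notin S$ and $h(x)<y'$. In that case use (d) and $(*)$, with $A=O_1$ if $y'\in W$, and with $A=O_2\setminus U$ otherwise. We obtain $(x',\sigma')\in G\cap S$ with $x'Ry'$, as required.

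*The image.* Lift $F'$ along $p$ within $\mathcal C$, and let $(Y,W')\in\mathcal C$ be the image under $g$. As $g$ maps $p^{-1}f^{-1}U$ into $W$, we have $W'\subseteq W$. As $N_i'$ misses $S$, the map $g$ sends the positive set $p^{-1}N_i'$ into $c_i$. Thus the upset $W'$ meets every $c_i$, and $W'=W$. ∎

The first application is a filtration argument. Closing a filtration under pseudocomplements is familiar from the theory of cofinal stable logics [4]. We do this both in the whole space and in a closed subspace.

**Proposition 7.** *A formula satisfiable in a saturated class is satisfiable in a finite member of it. In particular, every refinable logic has the finite model property.*

*Proof.* Fix a valuation satisfying $\varphi$ on $(X,F)\in\mathcal C$. For open $A$ put $A^*=X\setminus\mathit{cl}\,A$. Let $\mathcal A_0$ be the closure under $*$ of the sets $\mathit{int}[\![\psi]\!]$, for $\psi$ a subformula of $\varphi$. Let $U$ be the least member of $F$ in the bounded lattice $\mathcal D$ generated by $\mathcal A_0$. Put $A^\dagger=X\setminus\mathit{cl}(A\setminus U)$, and let $\mathcal A$ be the closure of $\mathcal A_0\cup\{\mathit{reg}\,U\}$ under $\dagger$. These families are finite, because $A^{***}=A^*$ and $A^{\dagger\dagger\dagger}=A^\dagger$. Note that every member of $\mathcal A\setminus\mathcal A_0$ contains $U$.

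Let $h:X\to Y$ identify points that agree on $\mathcal A$ and on the letters of $\varphi$. Put $h(x)\le h(x')$ iff every member of $\mathcal A$ containing $x$ contains $x'$. The preimages of open sets form the bounded lattice generated by $\mathcal A$. In particular, $W=h(U)$ is open and $h^{-1}W=U$.

We check the hypotheses of Lemma 6. The set $h(\mathit{reg}\,U)$ is open and contained in $\mathit{cl}\,W$, which gives (a). Continuity and surjectivity give (b). For (c), let $O\subsetneq W$ be open. Then $h^{-1}O$ is a proper subset of $U$ and a lattice combination of sets $A\cap U$ with $A\in\mathcal A$. All these sets belong to $\mathcal D$, so $h^{-1}O\notin F$ by the choice of $U$.

For (d), take
$$O_1=h^{-1}(\max Y),\qquad O_2=h^{-1}(W\cup\max(Y\setminus W)).$$
Suppose $x\in U\cap\bigcap_{A\in\mathcal A_0}(A\cup A^*)$. Every $A\in\mathcal A$ omitting $x$ is then disjoint from a member of $\mathcal A$ containing $x$, so $h(x)$ is maximal. Such points are dense in $U$, whence $\mathit{reg}\,U\subseteq\mathit{cl}\,O_1$. Likewise, the points of $\bigcap_{A\in\mathcal A}(A\cup A^\dagger)\setminus U$ are dense in $X\setminus U$ and are sent to maximal points of $Y\setminus W$. Hence $X\setminus U\subseteq\mathit{cl}(O_2\setminus U)$. Finally, $h(x)<y$ implies $x\notin O_1$, and if $y\notin W$ it implies $x\notin O_2\supseteq U$. This gives (d).

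Thus $(Y,W)\in\mathcal C$. The usual filtration induction shows that $h$ preserves the truth of subformulas of $\varphi$. For the belief step, observe that
$$[\![\psi]\!]\in F\iff\mathit{int}[\![\psi]\!]\in F\iff U\subseteq[\![\psi]\!].\qquad∎$$

Between finite frames, Lemma 6 takes a simpler form. Define the **rank** of a point $y$ of $(Y,W)$ by
$$
\operatorname{rk}y=\begin{cases}
0 & \text{if } y\in W\cap\max Y,\\
1 & \text{if } y\in W\setminus\max Y,\\
2 & \text{if } y\in \mathit{reg}\,W\setminus W\text{ and }y\text{ is maximal in }Y\setminus W,\\
3 & \text{for the other } y\in\mathit{reg}\,W\setminus W,\\
4 & \text{if } y\notin\mathit{reg}\,W.
\end{cases}
$$
Here $y\in\mathit{reg}\,W$ iff all maximal points above $y$ lie in $W$. Rank does not increase as one moves upward.

**Corollary 8.** *Let $\mathcal C$ be saturated, and let $(X,U)\in\mathcal C$ and $(Y,W)$ be finite frames satisfying condition (b). If some monotone $h:X\to Y$ has ${\uparrow}h(U)=W$ and $\operatorname{rk}h(x)\le\operatorname{rk}x$ for all $x$, then $(Y,W)\in\mathcal C$.*

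*Proof.* The rank condition gives (a), and ${\uparrow}h(U)=W$ gives (c). For (d), take $O_1=\max X$ and $O_2=U\cup\max(X\setminus U)$. Let $x\in\mathit{reg}\,U$ and $h(x)<y$. Then $1\le\operatorname{rk}x\le 3$, so $x$ is not maximal. If $y\notin W$, then $\operatorname{rk}h(x)\ge3$, so $x$ has rank 3 and lies strictly below a maximal point of $X\setminus U$. ∎

*Proof of Theorem 5.* Let $\mathcal C$ be the saturated class obtained from an invariant semantics by Lemma 4. We show that every finite $(X,U)\in\mathcal C$ belongs to some $\mathcal K_i$ with $\mathcal K_i\subseteq\mathcal C$. Each $\mathcal K_i$ is closed under images, so we may first lift to the product of $X$ with a two-point chain. We may therefore assume $X\ne\max X$.

If $U=\emptyset$, constant maps and Corollary 8 give $\mathcal K_\bot\subseteq\mathcal C$. Otherwise, let $i$ be

- $\mathsf k$, if $U=X$;
- $\mathsf s$, if $U=\max X$;
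- $\mathsf w$, if $U$ is any other dense set;
- $\mathsf c$, if $U\subsetneq\max X$;
- $\mathsf d$, in the remaining case.

Take any $(Y,W)\in\mathcal K_i$, and form the duplicate of $(X,U)$ with one copy for each $w\in W$. On the copy for $w$, let $h$ send the nonmaximal points to $w$, and the maximal points to a fixed maximal point above $w$. This map is monotone and does not increase rank. Condition (b) holds by the choice of $i$.

In cases $\mathsf k$, $\mathsf w$, and $\mathsf d$, the set $U$ contains a nonmaximal point. In cases $\mathsf s$ and $\mathsf c$, every $w\in W$ is maximal. Either way, the images of the copies of $U$ generate the upset $W$. So $(Y,W)\in\mathcal C$ by Corollary 8.

The finite members of $\mathcal C$ thus form a union $\bigcup_{i\in J}\mathcal K_i$ for a nonempty downset $J$. Proposition 7, applied to the semantics $\delta_i$, shows that $L_i$ is the logic of $\mathcal K_i$. Applied to $\mathcal C$, it shows that the logic of $\mathcal C$ is $L_J$.

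Conversely, if $\delta$ and $\delta'$ define semantics with logics $L$ and $L'$, and $r$ is a fresh parameter, then $(Kr\land\delta)\lor(\neg Kr\land\delta')$ has logic $L\cap L'$. So every $L_J$ is given by a formula.

For the axiomatization, recall that $K\varphi$ implies $KK\varphi$, $\Box\varphi$, and $B\varphi$. The deduction theorem therefore says that $\varphi\in\mathsf{EL}+\alpha$ iff $\mathsf{EL}$ proves that some finite conjunction of instances of $K\alpha$ implies $\varphi$. If $\varphi\in L_J$, take such a conjunction for each $i\in J$. Their disjunction implies $\varphi$ and, by distributivity, follows from instances of $\bigvee_{i\in J} K\alpha_i$. The reverse inclusion is immediate.

Finally, since the letters are distinct, a finite frame validates $L_J$ iff it lies in some $\mathcal K_j$ with $j\in J$. For each $i$, the following frame lies in $\mathcal K_j$ exactly when $i\preceq j$:

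- $\bot$: a point, with $W=\emptyset$;
- $\mathsf k$: a two-point chain, with $W$ the whole chain;
- $\mathsf s$: a two-point chain, with $W$ its top;
- $\mathsf w$: a three-point chain, with $W$ its top two points;
- $\mathsf c$: two incomparable points, with $W$ one of them;
- $\mathsf d$: the disjoint sum of a two-point chain and a point, with $W$ the chain.

Hence $L_J$ determines $J$. ∎

## 4 A Weaker Notion of Invariance

Invariance forced the agent to treat copies of a space alike. Refinability lets her favour one of them. For example, she may conjecture that a particular world is actual and believe whatever is knowable there; after a refinement, she picks one world lying over it. We show that finite arrangements of conjectures of a few kinds account for all refinable logics.

In infinite spaces, conjectures must be allowed to concern ideal points. Let $X^\sharp$ be the set of prime filters of the lattice of open sets of $X$, ordered by inclusion. Each lies below a maximal one. For finite $X$, this is just the poset of clusters, and we work in $X$ itself. For a point $y$ of either kind of order, put
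$$
\Gamma_0(y)=\Gamma_1(y)={\uparrow}y,\qquad \Gamma_2(y)=\{z:z>y\}\cup\Gamma_3(y),
$$
$$
\Gamma_3(y)=\{z\ge y:z\text{ is maximal}\},\qquad\Gamma_4(y)=\emptyset.
$$
Roughly, $\Gamma_1$ and $\Gamma_3$ are local versions of the quantifiers "all" and "almost all" of [6]. The set $\Gamma_2$ is a punctured neighbourhood, reminiscent of Steinsvold's semantics for belief [16]. In a finite frame and for $i\ge1$, we have $\operatorname{rk}y\le i$ iff $\Gamma_i(y)\subseteq W$.

**Definition 9.** A **pattern** is a finite, possibly empty forest $P$, with roots at the bottom, together with a *flag* (*all*, *most*, or *none*) and labels $\ell(t)\in\{0,\dots,4\}$ that strictly decrease upward.

Let $e:P\to X^\sharp$ be monotone and send nodes labelled 0 to maximal points. A node $t$ *contributes* the set $\Gamma_{\ell(t)}(e(t))$, except that a node labelled 2 may contribute $\Gamma_1(e(t))$ instead. The three flags contribute $X^\sharp$, $\max X^\sharp$, and $\emptyset$, respectively. If $\Gamma$ is the union of the contributions and
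$$F=\{A:\mathit{int}\,A\in\mathfrak p\text{ for all }\mathfrak p\in\Gamma\},$$
we say that $(X,F)$ **has type** $P$. For a finite frame $(Y,W)$, the last condition says that $W=\Gamma$.

**Theorem 10.** *A logic is refinable iff, for some nonempty set $\Pi$ of patterns, it is the logic of the frames having a type in $\Pi$. There are countably infinitely many refinable logics.*

We prove this through three lemmas.

**Lemma 11.** *The frames of type $P$ form a saturated class.*

*Proof.* Constant maps to maximal points show that the class is nonempty. A refinement $f:X'\to X$ induces an embedding $f^{-1}$ of Heyting algebras of open sets. By Esakia duality [9], the map $\pi(\mathfrak p)=\{O:f^{-1}O\in\mathfrak p\}$ is a surjection from $X'^\sharp$ to $X^\sharp$ with $\pi({\uparrow}\mathfrak p)={\uparrow}\pi(\mathfrak p)$. If $\Gamma$ determines $F'$, then $\pi(\Gamma)$ determines $f_*F'$.

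The map $\pi$ preserves maximality and the contributions of flags, and $\pi\Gamma_i(\mathfrak p)=\Gamma_i(\pi\mathfrak p)$ for $i\ne2$. The set $\pi\Gamma_2(\mathfrak p)$ lies between $\Gamma_2(\pi\mathfrak p)$ and $\Gamma_1(\pi\mathfrak p)$, which differ by at most one point. So images preserve type.

For lifting, let $e:P\to X^\sharp$ be given. Working upward from the roots, choose $e'(t)$ in the fibre over $e(t)$, above the point chosen for the parent of $t$, and maximal in that fibre. Zorn's lemma applies because fibres are closed under unions of chains. Then $\pi\Gamma_2(e'(t))=\Gamma_2(e(t))$, and $e'(t)$ is maximal whenever $e(t)$ is. Thus $e'$ determines a lift of type $P$. ∎

For a saturated class $\mathcal C$, let $\Pi(\mathcal C)$ be the set of patterns $P$ such that all finite frames of type $P$ belong to $\mathcal C$.

**Lemma 12.** *Let $\mathcal C$ be saturated, $(Y,W)\in\mathcal C$ finite, and $w_1,\dots,w_k\in W$, where $k\ge1$ unless $W=\emptyset$. There are $P\in\Pi(\mathcal C)$ with at most $5k$ nodes and a monotone $e:P\to Y$ such that:*

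- *$\operatorname{rk}e(t)\le\ell(t)$ for all $t$, and the contribution of the flag lies in $W$;*
- *each $w_j$ lies in ${\uparrow}e(t)$ for some $t$ with $\ell(t)\le1$.*

*Proof.* If $W=\emptyset$, take the empty pattern with flag *none*, and apply Corollary 8 to constant maps. Now let $k\ge1$. Collapsing clusters gives an image and changes no ranks, so assume $Y$ is a partial order.

Let $X_n$ be the forest of nonempty sequences $(y_1,i_1)\dots(y_m,i_m)$, with $y_1<\dots<y_m$ and indices in $\{1,\dots,n\}$, ordered by extension. Let $f$ send such a sequence to $y_m$. Above each maximal sequence add one new point, with the same image under $f$. Then $f:X_n\to Y$ is a refinement. There are at least $n$ roots, and every point with nonmaximal image has at least $n$ children. None of these roots or children is maximal.

Choose a lift $(X_n,U_n)\in\mathcal C$ and points $x_j\in U_n$ with $f(x_j)=w_j$. On $T={\downarrow}\{x_1,\dots,x_k\}$, put $\ell(x)=0$ if $f(x)$ is maximal, and $\ell(x)=\operatorname{rk}x$ otherwise. Then $\ell$ does not increase upward, and
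$$\operatorname{rk}f(x)\le\ell(x)\le\operatorname{rk}x .$$
For the first inequality, note that a maximal $f(x)$ equals some $w_j$; in the other case use $\Gamma_i(f(x))\subseteq f\Gamma_i(x)$.

Let $r(x)$ be the least point below or equal to $x$ with the same label. The map $r$ is monotone. Its range $P_n$ is a labelled forest with at most $5k$ nodes and strictly decreasing labels. Give it the flag *all* if $U_n=X_n$, *most* if $U_n$ is any other dense set, and *none* otherwise. The pattern $P_n$, with $e=f|_{P_n}$, has the two listed properties.

Up to isomorphism, some pattern $P$ occurs as $P_n$ for infinitely many $n$. It remains to show that $P\in\Pi(\mathcal C)$. Let $(Y',W')$ be a finite frame of type $P$, witnessed by $e'$, and take $n\ge k+|Y'|$ with $P_n=P$. We define $h:X_n\to Y'$.

On $T$, put $h=e'\circ r$. The rest of $X_n$ splits into *free branches* ${\uparrow}s$, where $s\notin T$ is a root or has its parent in $T$. Give each free branch a *target* $y\in W'$, lying above the image of the parent if there is one. This is possible because the parent lies below some $x_j$, and $h(x_j)\in W'$. Send the nonmaximal points of the branch to $y$, and its maximal points to a fixed maximal point above $y$. For any choice of targets, $h$ is monotone and does not increase rank.

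We choose the targets so that ${\uparrow}h(U_n)$ covers every contribution to $W'$.

- If $\ell(t)=0$, then $e'(t)=h(x_j)$ for some $j$. If $\ell(t)=1$, then $t\in U_n$. These contributions are already covered.
- If $\ell(t)\in\{2,3\}$, at least $n-k\ge|Y'|$ free branches start at children of $t$. Let their targets enumerate the contribution of $t$. For label 2, these children are nonmaximal points of $U_n$. For label 3, the targets are maximal and the maximal points of the branches lie in $U_n$. Either way, all the targets are covered.
- For the flags *all* and *most*, argue as for labels 2 and 3, respectively, using the free branches that start at roots.

So ${\uparrow}h(U_n)=W'$. The flag guarantees condition (b), and Corollary 8 gives $(Y',W')\in\mathcal C$. ∎

Say that $P$ **folds onto** $Q$ if they have the same flag and there is a label-preserving monotone surjection $P\to Q$. In that case every frame of type $Q$ also has type $P$.

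**Lemma 13.** *For every saturated $\mathcal C$ there is a finite list of patterns such that $P\in\Pi(\mathcal C)$ iff $P$ folds onto none of them.*

*Proof.* It suffices to show that in every infinite sequence of patterns, some term folds onto an earlier one. Indeed, if there were no such list, we could successively choose patterns outside $\Pi(\mathcal C)$, none folding onto an earlier one.

We use the standard argument for trees of bounded height. Regard the flag as the label of an additional root, and consider only maps preserving roots, parents, and labels. Define the *shape* of a tree recursively as its root label together with the set of shapes of its immediate subtrees. There are finitely many shapes of each height. By induction, there is a map between any two trees of equal shape.

Now induct on height, and pass to a subsequence $T_1,T_2,\dots$ of constant shape. Higman's lemma [11] says that finite sequences over a well-quasi-order are well-quasi-ordered by embedding. With the induction hypothesis, it gives $i<j$ such that the immediate subtrees of $T_i$ are surjective images of distinct immediate subtrees of $T_j$. Map each remaining immediate subtree of $T_j$ into one of $T_i$ with the same shape. This maps $T_j$ onto $T_i$. ∎

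*Proof of Theorem 10.* A nonempty union of saturated classes is saturated, so by Lemma 11 every nonempty $\Pi$ gives a refinable logic.

Conversely, let $\mathcal C$ be saturated. Apply Lemma 12 to a finite member, with the $w_j$ listing all of $W$. It shows that this member has a type in $\Pi(\mathcal C)$. So $\mathcal C$ and the class of frames with a type in $\Pi(\mathcal C)$ have the same finite members. By Proposition 7, they have the same logic. By Lemma 13, there are only countably many possibilities.

To see that there are infinitely many, let $A_n$ be the pattern with $n\ge1$ incomparable nodes labelled 1 and flag *none*. Its filters are generated by intersections of $n$ prime filters, so they validate
$$B\bigvee_{j=0}^n\Box p_j\ \to\ \bigvee_{i=0}^n B\bigvee_{j\ne i}\Box p_j .$$
This formula fails on the discrete frame $(Y,Y)$ with $n+1$ points, which has type $A_m$ for every $m>n$. ∎

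### 4.1 Complexity and axiomatizability

Refinability makes no assumption of effectiveness, but it determines the complexity of the logic.

**Theorem 14.** *Every refinable logic is PSPACE-complete.*

*Proof.* Let $\mathcal C$ be saturated and $(X,F)\in\mathcal C$. Every finite space $Y$ carries a member of $\mathcal C$: lift $F$ to $X\times Y$ and project. So the $\Box$-fragment of the logic is $\mathsf{S4}$, which is PSPACE-hard [13].

For the upper bound, we reduce to satisfiability in $\mathsf{EL}_{K,\Box}$, that is, in $\mathsf{S4}$ with the global modality. This problem is in PSPACE [1], and finite models suffice by Proposition 7.

Given $\varphi$, guess the set $G$ of its true subformulas of the form $B\psi$. Let $\psi^G$ result from replacing the outermost $B$-subformulas of $\psi$ by their guessed truth values. Put $\beta=\bigwedge\{\psi^G:B\psi\in G\}$, and let $\gamma_1,\dots,\gamma_k$ list the formulas $\neg\psi^G$ for the subformulas $B\psi\notin G$. By induction on subformulas, the guess is correct in a finite model iff $\beta$ holds throughout $W$ and each $\gamma_j$ holds somewhere in $W$.

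Next guess a pattern $P$ with at most $5|\varphi|$ nodes, and check that $P\in\Pi(\mathcal C)$ using the fixed list of Lemma 13. Assign each $j$ to a node with label at most 1. Starting from the leaves, define $\chi_t$ and $\theta_t$ as follows. The formula $\chi_t$ is the conjunction of the $\theta_s$ for the children $s$ of $t$ and the $\Diamond\gamma_j$ for the indices $j$ assigned to $t$, and
$$
\theta_t=\begin{cases}
\Diamond\Box(\beta\land\chi_t)&\text{if }\ell(t)=0,\\
\Diamond(\Box\beta\land\chi_t)&\text{if }\ell(t)=1,\\
\Diamond(\Box\beta\land\chi_t)\lor\Diamond(\Box\Diamond\Box\beta\land\neg\Box\beta\land\Box(\Box\beta\lor\chi_t))&\text{if }\ell(t)=2,\\
\Diamond(\Box\Diamond\Box\beta\land\chi_t)&\text{if }\ell(t)=3,\\
\Diamond\chi_t&\text{if }\ell(t)=4.
\end{cases}
$$
In a finite model, let $V=[\![\Box\beta]\!]$. Each $\chi_t$ defines a downset. It follows that $\theta_t$ holds at $y$ iff some $z\ge y$ satisfies $\chi_t$ and has rank at most $\ell(t)$ in $(Y,V)$. For label 0, pass to a maximal point of $Y$; for the second disjunct of label 2, pass to a maximal point of $Y\setminus V$.

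Let $\Theta$ be the conjunction of $\varphi^G$, the formulas $\hat K\theta_t$ for the roots $t$, and $K\beta$, $K\Diamond\Box\beta$, or $\top$ according to the flag. It has polynomial length, since $P$ has bounded height.

If $\varphi$ is satisfiable in $\mathcal C$, take a finite model and the correct $G$. Apply Lemma 12 to witnesses for the $\gamma_j$, or to any point of $W$ if $k=0$ and $W\neq\emptyset$. Since $W\subseteq V$, ranks in $(Y,V)$ are at most those in $(Y,W)$. So the resulting $\Theta$ is satisfied.

Conversely, a finite model of $\Theta$ yields a monotone $e:P\to Y$ such that $e(t)$ satisfies $\chi_t$ and has rank at most $\ell(t)$ in $(Y,V)$. Let $W$ be the union of the sets $\Gamma_{\ell(t)}(e(t))$ and the contribution of the flag. Then $W\subseteq V$, and $W$ contains a witness for each $\gamma_j$. So $\varphi$ is satisfied in $(Y,W)$, which has type $P$ and therefore belongs to $\mathcal C$.

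All the guesses can be enumerated in polynomial space. ∎

The finite axiomatizability in Theorem 5, on the other hand, does not extend to refinable logics.

**Example 15.** Call $(X,F)$ *convergent* if $F$ contains every neighbourhood of some point $x$. The logic $L$ of convergent frames is refinable but not finitely axiomatizable.

Given a refinement $f$, choose $x'$ over $x$, and generate $F'$ from the neighbourhoods of $x'$ and the preimages of members of $F$. This is a lift. Indeed, if $f^{-1}A\supseteq f^{-1}E\cap O$, with $E\in F$ and $O$ an open neighbourhood of $x'$, then $A\supseteq E\cap f(O)\in F$.

For every $n$, the logic $L$ contains
$$K(\Box p_1\lor\dots\lor\Box p_n)\to Bp_1\lor\dots\lor Bp_n .$$
For $n\ge2$, let $Y_n$ have points $a_1,\dots,a_n,b_1,\dots,b_n$, whose only strict inequalities are $b_i<a_j$ for $i\ne j$. Put $W=\{a_1,\dots,a_n\}$. Interpreting $p_i$ as ${\uparrow}b_i$ refutes the displayed formula.

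Yet if $n>2^m$, this frame validates every member of $L$ in $m$ letters. Under any valuation, two points $a_i$ and $a_j$ agree on those letters. Identifying them preserves truth, and produces a frame that converges to $b_i$. So $L$ has no axiomatization in finitely many letters.

### 4.2 Degrees of confidence

The **believed laws** of a logic $L$ are the formulas $\varphi$, in the language with $\Box$ alone, such that $B\varphi\in L$. They form a normal extension of $\mathsf{S4}$, with (RB) supplying necessitation. Confident belief says that they include $\mathsf{S5}$. A natural way to weaken it is to replace $\mathsf{S5}$ by $\mathsf{S4.2}$, say, or by a bound on depth. No such weakening survives refinement.

**Proposition 16.** *If a refinable logic has a believed law outside $\mathsf{S4}$, then it contains* (CB).

*Proof.* Suppose the logic of a saturated class $\mathcal C$ omits (CB). By Proposition 7, some finite $(X,U)\in\mathcal C$ has a nonmaximal point in $U$. Let $Y$ be any finite preorder with a root. Send the nonmaximal points of $X$ to the root, and the maximal points to a fixed maximal point of $Y$. Corollary 8 gives $(Y,Y)\in\mathcal C$. Every believed law is therefore valid on all finite rooted preorders, and so belongs to $\mathsf{S4}$. ∎

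Without refinability, all these weakenings are distinct, and the countability and decidability results both fail.

**Proposition 17.** *There are continuum many logics between $\mathsf{EL}+(\mathrm{wF})$ and $\mathsf{SEL}$, including finitely axiomatizable undecidable ones.*

*Proof.* For a normal modal logic $\Lambda$ between $\mathsf{S4}$ and $\mathsf{S5}$, put
$$M_\Lambda=\mathsf{EL}+(\mathrm{wF})+\{B\varphi:\varphi\in\Lambda\}\subseteq\mathsf{SEL}.$$
In the canonical model of $\Lambda$, interpret both $K$ and $B$ as the global modality. This defines no new subsets, so all theorems of $M_\Lambda$ are true throughout the model. Hence the believed laws of $M_\Lambda$ are exactly $\Lambda$. In particular, the $M_\Lambda$ are distinct, and $M_\Lambda$ is undecidable if $\Lambda$ is. Moreover, if $\Lambda=\mathsf{S4}+\alpha$, then $M_\Lambda=\mathsf{EL}+(\mathrm{wF})+B\alpha$.

There are continuum many intermediate propositional logics [12], including finitely axiomatizable undecidable ones [14]. Adding the Gödel translations of their axioms to $\mathsf{S4}$ embeds them faithfully into logics between $\mathsf{S4}$ and $\mathsf{S5}$ [7, Chapter 9]. ∎

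## 5 Conclusion and Discussion

The four basic postulates admit continuum many logics. Requiring that beliefs survive refinement leaves countably many, all PSPACE-complete. Requiring an invariant rule for carrying them over leaves seventeen. These are the intersections of six logics: three taken directly from [6], the consistent version of a fourth, and the two degenerate cases in which belief is knowledge or is inconsistent. In this sense the two quantifiers of Bjorndahl and Özgün exhaust the invariant semantics.

Our results classify logics, and many inequivalent truth conditions may share a logic. In particular, we do not settle the syntactic problem deferred in [8].

The proofs also use refinements that need not satisfy any separation axiom, as the framework of [6] permits. They do not cover semantics that are invariant only under homeomorphisms, or only under refinements between metrizable spaces. Finally, strong positive introspection is what allows a single filter to represent the agent's beliefs. We leave open what the invariant logics are when that postulate is dropped.
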